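# RESOLVED OR SATURATED: POLYNOMIAL-TIME INFERENCE IN LINEAR NON-GAUSSIAN MODELS WITH ANY NUMBER OF GENERIC CONFOUNDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear non-Gaussian models retain much of their identifiability under latent confounding. Known ways of using this fact restrict the graph, solve an overcomplete independent component problem, or need cumulants whose order grows with the number of confounders. We show that kernel responses of orders two and three can be used on every graph. We study linear structural equations with independent non-Gaussian sources, finite sixth moments, and exogenous confounders with generic coefficients. Bows, feedback and any number of confounders are allowed. Our main result is a dichotomy. A source is either *resolved*, so that its mixing column can be recovered individually, or *saturated*. The saturated sources jointly span a matrix space that has the zero pattern of a graph in the basis of total effects. Both parts are found by polynomial-time linear algebra. The sample size is polynomial in the dimension, the number of features, a moment bound, a condition number and an inverse spectral gap, with no further dependence on the number of confounders. The output describes a set of effect matrices which, for laws with a density, no method valid uniformly in these parameters can reduce. In acyclic models it gives all ancestral relations, provided no edge joins two saturated variables with nested neighborhoods. When such edges are allowed, finding a causal order from the output is NP-hard.

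## 1 INTRODUCTION

Non-Gaussian noise makes a linear acyclic model identifiable from observational data (Shimizu et al., 2006). With latent confounders, the mixing matrix is still identifiable, and it determines the causal effects up to finitely many choices (Hoyer et al., 2008; Salehkaleybar et al., 2020). Obtaining that matrix is the difficulty. Overcomplete independent component analysis (OICA) has no efficient general solution, and recursive cumulant methods need an order that increases with the number of confounders (Schkoda et al., 2024).

Independence constraints avoid recovering every source. The GIN and TIN conditions (Xie et al., 2020; Dai et al., 2022) examine the subspace
$$\Omega_{Z;Y}=\{w:\ w^\top Y\perp\!\!\!\perp Z\}.$$
Building on Li et al. (2026), Anonymous (2026) showed that this subspace is the kernel of a fixed operator of low-order conditional moments. That operator answers one query, however. A discovery algorithm must still decide which queries to ask, and existing searches rely on structure such as pure children or the absence of bows (Wang & Drton, 2023). We therefore ask:

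*Can fixed low-order operators replace the search itself, whatever the graph and however many confounders it has?*

The obstacle is that the squares $M_jM_j^\top$ of the mixing columns become linearly dependent once confounders are numerous, even locally. Tensor methods of fixed order then lose their guarantees. We show that, for generic coefficients, this dependence is highly structured. The squares involved fill an entire coordinate subspace, written in the unknown basis of total effects. The individual confounders are lost, but the symmetries of that subspace reveal the basis, up to an explicit ambiguity.

We make three contributions.

1. We prove this dichotomy for every graph with exogenous confounders and generic confounder coefficients (Theorem 4.2). No faithfulness is required of the effects among observed variables.
2. We recover both parts in polynomial time, with a polynomial sample bound in which the number of confounders does not appear (Theorems 3.4, 4.4 and 5.1). The bound involves a spectral gap and a condition number.
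3. We describe the effect matrices that remain possible and show that the description is sharp (Theorem 6.2). For acyclic models we extract ancestral relations and effects when there is no nested bow, and prove NP-hardness without that condition (Theorems 6.3 and 6.4).

The paper is theoretical and reports no experiments.

## 2 PRELIMINARIES

**Notation.** Write $[p]=\{1,\dots,p\}$ with $p\ge2$. Let $e_u$ be the standard basis vectors, $\mathbb R^S=\mathrm{span}\{e_u:u\in S\}$, and $B_u$ the $u$th column of a matrix $B$. The orthogonal projector onto $U$ is $\Pi_U$, and subspaces are compared through the norm of the difference of their projectors. Running time counts arithmetic operations and standard matrix decompositions.

A *looped graph* $H$ is a set of unordered pairs $uv$ from $[p]$ such that $uv\in H$ implies $uu\in H$. Let $\mathbb S(H)$ be the symmetric matrices supported on $H$, and let $N[u]=\{v:uv\in H\}$, which may be empty.

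**Definition 2.1** (Confounded linear non-Gaussian model). The observed vector $X\in\mathbb R^p$ satisfies
$$X=\Lambda X+\Gamma L+\varepsilon .$$
The matrix $\Lambda$ has zero diagonal and $I-\Lambda$ is invertible. Each column of $\Gamma$ has at least two nonzero entries, and no two columns are parallel. The $m$ sources $E=(\varepsilon,L)$ are independent, centered, non-constant and non-Gaussian, with finite sixth moments.

We call $B=(I-\Lambda)^{-1}$ the *effect matrix*. Let $a_j$ be the $j$th column of $[I,\Gamma]$ and $\mathrm{Ch}_j$ its support, the children of source $j$. Then $X=\sum_jM_jE_j$ with $M_j=Ba_j$. Put
$$Q_j=M_jM_j^\top,\qquad \mathcal S_d=\mathrm{span}\{M_j^{\otimes d}:j\in[m]\}.$$

**Definition 2.2** (Resolved and saturated sources). Source $j$ is *resolved* if $Q_j$ is not in the span of the other $Q_l$. Otherwise it is *saturated*. Let $\mathcal S^*$ be the span of the saturated $Q_j$, and let $\mathcal V$ be the sum of the ranges of the matrices in $\mathcal S^*$. The *summary* of the model consists of $\mathcal S^*$ and the lines spanned by the resolved columns $M_j$.

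We use a standard fact about vector families (Oxley, 2011). A *circuit* is a minimal linearly dependent subfamily of the $Q_j$. Being equal or lying in a common circuit is an equivalence relation, whose classes $F$ are the *components*. They form the finest partition for which $\mathcal S_2=\bigoplus_F\mathcal S_F$, where $\mathcal S_F=\mathrm{span}\{Q_j:j\in F\}$. Resolved sources are the singleton components.

**Example 2.3.** *(a) Let $p=2$. With one confounder, all three sources are resolved. With two or more, all sources are saturated and $\mathcal S^*$ contains every symmetric matrix.*

*(b) Take the complete DAG on four variables. Give each of the pairs $12,23,34,41$ at least two confounders, and add one confounder of all four variables. Every edge is a bow, that is, its endpoints share a confounder. The last confounder is resolved and all other sources are saturated. We will see that the summary generically determines the causal order and every effect, however many confounders there are.*

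## 3 SPLITTING THE SOURCES VIA A LINEAR OPERATOR

The results of this section use only that $X=\sum_jM_jE_j$ with pairwise non-parallel columns. They therefore also cover latent hierarchies.

**Definition 3.1** (Responses). For $d\in\{2,3\}$, let $X^{(1)},\dots,X^{(d)}$ be independent copies of $X$ with average $\bar X$. For a bounded function $h$, put
$$R^{(d)}(h)=\mathbb E\Big[h(\bar X)\sum_{i=1}^d(X^{(i)}-\bar X)^{\otimes d}\Big].$$
Fix $\sigma>0$ and $K\ge p^3$. Draw locations $z_1,\dots,z_K$ independently from a density on $\mathbb R^p$, and set $R_k^{(d)}=R^{(d)}(h_k)$ with $h_k(x)=\exp(-\|x-z_k\|^2/2\sigma^2)$.

For $d=2$ this is a second-order response of the kind used by Anonymous (2026), applied to the difference and the average of two observations.

**Theorem 3.2.** *Almost surely over the locations, $R^{(d)}_1,\dots,R^{(d)}_K$ span $\mathcal S_d$ for $d=2,3$.*

We condition on this event from now on. The space $\mathcal S_2$ contains every independent subspace at once. By the Darmois–Skitovich theorem, $w^\top PX\perp\!\!\!\perp NX$ holds exactly when each $j$ has $w^\top PM_j=0$ or $NM_j=0$. Hence, for any matrices $P$ and $N$,
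$$\Omega_{NX;PX}=\{w:\ NQP^\top w=0\text{ for all }Q\in\mathcal S_2\}.$$
The summary determines $\mathcal S_2$. Together with the covariance matrix, it thus answers all GIN and TIN queries, including queries about linear combinations.

**Definition 3.3** (Splitting operator). Let $\Pi=\Pi_{\mathcal S_2}$, and let $R_k^{(3)}[w]$ be the matrix obtained by fixing the last index at $w$. For a linear map $A$ on $\mathbb R^{p\times p}$, define
$$\mathcal LA=\Big(A-\Pi A\Pi,\ \big((AR^{(3)}_k[w])_{uv}-(AR^{(3)}_k[v])_{uw}\big)_{k,u,v,w}\Big).$$

**Theorem 3.4.** *Let $J_F$ be the projector onto $\mathcal S_F$ along the other components and $\mathcal S_2^\perp$. Then $\ker\mathcal L=\mathrm{span}\{J_F\}$. For almost every $A\in\ker\mathcal L$, the eigenspaces with nonzero eigenvalue are the spaces $\mathcal S_F$. The one-dimensional ones are the lines $\mathbb RQ_j$ of the resolved sources, and the others sum to $\mathcal S^*$.*

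## 4 RECOVERING THE SATURATED PART

The next property makes $\mathcal S^*$ useful.

**Assumption 4.1** (Regularity). For each component $F$ with at least two sources, $\mathcal S_F=B\,\mathbb S(H_F)B^\top$ for some looped graph $H_F$.

The sum of the $\mathcal S_F$ is direct, so the graphs $H_F$ have disjoint vertex sets. Their union $H$ is the *saturated graph*, and $\mathcal S^*=B\,\mathbb S(H)B^\top$. Call a variable $u$ *saturated* if $N[u]\ne\emptyset$. Then $\mathcal V$ is spanned by the columns $B_u$ of the saturated variables. Every other $B_u$ is a resolved column, because its square is outside $\mathcal S^*$.

Let $\mathcal P_j=\{uv:u,v\in\mathrm{Ch}_j\}$, loops included. Form the bipartite graph joining each source $j$ to the pairs in $\mathcal P_j$.

**Theorem 4.2** (Dichotomy). *Fix any child sets. For all $\Gamma$ with these supports outside a proper algebraic set, and for every $\Lambda$, the model is regular. A source is resolved if and only if every maximum matching of the bipartite graph covers it. Moreover, $H$ is the union of the $\mathcal P_j$ over the saturated sources.*

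We call such $\Gamma$ *generic*. Regularity thus places no restriction on the graph. It remains to undo the unknown change of basis.

**Definition 4.3** (Effect spaces). Let $D(u)=\{v:N[u]\subseteq N[v]\}$. The *effect space* of $u$ is
$$V_u=\mathrm{span}\{B_v:v\in D(u)\}.$$
For an effect space $V$, let $V^-$ be the sum of the effect spaces strictly contained in $V$.

Variables with equal neighborhoods are *twins*. Distinct effect spaces correspond to twin classes, and $V_u^-$ is spanned by the $B_v$ with $N[u]\subsetneq N[v]$. For unsaturated $u$ we have $V_u=\mathbb R^p$ and $V_u^-=\mathcal V$. The effect spaces will be read from the solutions of one more linear system:
$$\mathfrak g=\{A\in\mathbb R^{p\times p}:\ AQ+QA^\top\in\mathcal S^*\text{ for all }Q\in\mathcal S^*\}.$$

**Theorem 4.4.** *Under Assumption 4.1, $\mathfrak g=B\mathfrak g_HB^{-1}$, where $\mathfrak g_H=\mathrm{span}\{e_ve_u^\top:v\in D(u)\}$. Almost every $A\in\mathfrak g$ has $p$ distinct complex eigenvalues. If $x_1,\dots,x_p$ are its eigenvectors, then the spaces*
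$$\mathrm{span}\{\mathrm{Re}\,A'x_i,\ \mathrm{Im}\,A'x_i:\ A'\in\mathfrak g\},\qquad i\in[p],\tag{1}$$
*are $V_1,\dots,V_p$ in some order. In particular, the list of effect spaces depends only on $\mathcal S^*$.*

In Example 2.3(b), $H$ is a looped four-cycle. No neighborhood contains another, so the effect spaces are the four lines $\mathbb RB_u$.

**Algorithm 1** Population recovery

**Input:** The responses $R^{(2)}_k$ and $R^{(3)}_k$.
**Output:** The summary and the effect spaces.

1. Compute $\mathcal S_2$ and $\ker\mathcal L$.
2. Diagonalize a Gaussian random element of $\ker\mathcal L$. Read off the resolved lines and $\mathcal S^*$.
3. Solve for $\mathfrak g$ and diagonalize a Gaussian random element of it.
4. Return the resolved lines, $\mathcal S^*$ and the spaces (1).

The running time is polynomial in $p$ and $K$. The algorithm does not take the number of confounders as input, and does not try to find it.

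## 5 FINITE-SAMPLE GUARANTEE

Let $\mathbf R$ be the matrix whose columns are the vectorized $R^{(2)}_k$. Let $\gamma$ be the minimum of $1$ and the smallest nonzero singular values of $\mathbf R$ and $\mathcal L$. Put $\kappa=\|B\|\|B^{-1}\|$ and $\mu=\max\{1,\mathbb E\|X\|^6\}$.

**Theorem 5.1.** *There are an absolute constant $c$ and a randomized algorithm, running in time polynomial in $n$, $p$ and $K$, with the following property. Let the model be regular, let $\delta\in(0,1)$, and put*
$$C_0=\big(pK\kappa\mu/(\gamma\delta)\big)^c .$$
*Given $n\ge C_0$ i.i.d. observations, with probability at least $1-\delta$, the algorithm returns $\mathcal S^*$, $\mathcal V$, the resolved lines and the distinct effect spaces, in the correct number and each with error at most $C_0/\sqrt n$. It needs no knowledge of $m,\kappa,\mu,\gamma$ or $\delta$.*

The algorithm, given in Appendix C, modifies Step 3. Long chains of nested neighborhoods can make the eigenvectors in that step ill-conditioned. We instead recover the chains one level at a time and reset the error after each level.

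The gap $\gamma$ depends on the source laws and the features, and we do not bound it in terms of the graph. It need not vanish as $m$ grows. Adding any number of confounders with sufficiently small total contribution, whose child sets are cliques of $H$, changes it arbitrarily little (Appendix D).

## 6 LATENT-VARIABLE CAUSAL DISCOVERY

### 6.1 The identified set

**Definition 6.1** (Admissible matrix). An invertible matrix $B'$ is *admissible* if $B'^{-1}$ has unit diagonal and the following hold.

- (A1) Its columns split into groups, one for each distinct effect space $V$. The group of $V$ lies in $V$ and projects to a basis of $V/V^-$.
- (A2) Each column outside $\mathcal V$ lies on a resolved line.

**Theorem 6.2** (Sharpness). *Fix a regular model.*

*(i) The effect matrices of regular models with the same summary are exactly the admissible matrices.*

*(ii) Suppose $X$ has a density and $B'$ is admissible. There is a sequence of models with effect matrix $B'$ and generic confounder coefficients whose laws converge to that of $X$ in total variation. For almost every draw of the locations, their values of $\mu$ and $\gamma$ converge to those of $X$.*

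Thus, at any sample size, a confidence set for the effect matrix with coverage $1-\alpha$ along this sequence must contain $B'$ with probability at least $1-\alpha$ under the law of $X$. Higher-order methods can identify more at a fixed law. They cannot exclude an admissible matrix with a guarantee that depends only on the parameters in Theorem 5.1.

### 6.2 Acyclic models

Let $\Lambda$ be acyclic. A *nested bow* is an edge between two saturated variables, one of whose neighborhoods contains the other. Its endpoints share a confounder, so bow-free graphs have none. Neither does Example 2.3(b).

Call $S\subseteq[p]$ *closed* if it contains the children of all its members. For $v\notin S$, consider two tests.

- (T1) Some resolved column lies in $\mathbb R^{S\cup\{v\}}\setminus\mathbb R^S$.
- (T2) Some effect space $V\subseteq\mathcal V$ satisfies $e_v\in(V+\mathbb R^S)\setminus(V^-+\mathbb R^S)$.

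**Theorem 6.3.** *Let the model be regular and acyclic.*

*(i) Suppose there is no nested bow. Suppose also that $a_{wj}+\Lambda_{wv}a_{vj}\ne0$ whenever $v\to w$ and $v,w\in\mathrm{Ch}_j$, which holds for almost every $\Gamma$. For closed $S$, a variable $v\notin S$ passes (T1) or (T2) if and only if all its children lie in $S$. Hence all ancestral relations are computable from the summary in polynomial time.*

*(ii) Let $\preceq$ be any partial order containing the ancestral relation, obtained from (i) or from background knowledge. Put $S_u=\{v:u\preceq v\}$. Consider the admissible $B'$ with $B'_v\in\mathbb R^{S_v}$ for all $v$. The possible values of $B'_u$ are exactly the vectors $x\in\mathbb R^{S_u}$ with $x_u=1$ such that*

- *$x\in V_u$, if $u$ is saturated;*
- *$x$ lies on a resolved line, otherwise.*

*Test (T2) with $v=u$ and $S=S_u\setminus\{u\}$ decides which case holds and, in the first case, finds $V_u$.*

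These tests are rank comparisons. By Theorem 5.1, thresholding singular values at $n^{-1/4}$ makes them consistent at each fixed model. The restriction in (i) cannot simply be dropped.

**Theorem 6.4.** *The following problem is NP-hard. Given a rational basis of $\mathcal S^*$ for a regular acyclic model with no resolved source, find an ordering of the variables in which some admissible matrix is triangular.*

## 7 CONCLUSION

With generic exogenous confounders, linear dependence among squared mixing columns always takes a graphical form. This lets fixed low-order operators handle every graph in polynomial time, and it shows exactly which ambiguity remains when confounders are not recovered individually.

Two limitations remain. We have no general lower bound on $\gamma$. Also, rewriting a latent hierarchy in the form of Definition 2.1 may give non-generic coefficients. Section 3 still applies in that case, but regularity becomes an assumption.

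## APPENDIX OVERVIEW

- Appendix A treats the responses and the splitting operator.
- Appendix B proves the dichotomy and the recovery of effect spaces.
- Appendix C gives the stable algorithm and its analysis.
- Appendix D proves the causal results.
- Appendix E discusses related work.

## A PROOFS OF THE OPERATOR RESULTS

We use two classical theorems (Kagan et al., 1973). By Marcinkiewicz's theorem, a law whose log characteristic function is a polynomial near zero is Gaussian or constant. By Cramér's theorem, a sum of independent variables is non-Gaussian if one summand is non-Gaussian and non-constant.

*Proof of Theorem 3.2.* Put $\xi_j^{(i)}=E_j^{(i)}-\bar E_j$ and expand $R^{(d)}(h)$ in the sources. Since $d\le3$, any term involving more than one source contains some source $j$ exactly once. Permuting the $d$ copies of this source preserves the joint law and $\bar X$. Averaging over these permutations replaces $\xi_j^{(i)}$ by zero. Hence
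$$R^{(d)}(h)=\sum_jc_j(h)M_j^{\otimes d},\qquad c_j(h)=\mathbb E\Big[h(\bar X)\sum_i(\xi_j^{(i)})^d\Big].\tag{2}$$
In particular, all responses lie in $\mathcal S_d$.

Suppose a linear functional $\theta$ annihilates the response at every location. Consider the finite signed measure
$$G\mapsto\mathbb E\Big[\mathbf 1\{\bar X\in G\}\,\theta\Big(\sum_i(X^{(i)}-\bar X)^{\otimes d}\Big)\Big].$$
Its convolution with a Gaussian is zero, so the measure is zero. Thus $\theta$ also annihilates (2) for $h(x)=\exp(\mathrm i\,d\,t^\top x)$.

Let $\phi$ be the characteristic function of $X$, and $\psi_j$ the log characteristic function of $E_j$. For small $t$, direct expansion gives
$$c_j(h)=\beta_d(-\mathrm i)^d\phi(t)^d\psi_j^{(d)}(M_j^\top t),\qquad\beta_2=1,\quad\beta_3=2/3 .$$
Therefore $\sum_j\theta(M_j^{\otimes d})\psi_j^{(d)}(M_j^\top t)=0$ near zero.

Fix $j$. For each $l\ne j$, choose $v_l$ with $M_l^\top v_l=0$ and $M_j^\top v_l=1$, and take a difference with step $sv_l$. This removes all other terms. If $\theta(M_j^{\otimes d})\ne0$, the $(m-1)$st differences of the continuous function $\psi_j^{(d)}$ vanish near zero for all small $s$. Then $\psi_j$ is locally a polynomial, contradicting Marcinkiewicz's theorem. So $\theta$ annihilates $\mathcal S_d$.

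Finally, $\theta$ applied to the response is real analytic in the location. If the responses drawn so far span a proper subspace of $\mathcal S_d$, the next one therefore leaves that subspace almost surely. Since $\dim\mathcal S_d\le p^3$, $K$ draws suffice. □

*Proof of Theorem 3.4.* By Theorem 3.2, $\mathcal LA=0$ means that $A=\Pi A\Pi$ and that the second identity holds for each tensor $M_j^{\otimes3}$. That identity reads
$$(AQ_j)_{uv}M_{wj}=(AQ_j)_{uw}M_{vj}\quad\text{for all }u,v,w.$$
It says that every row of $AQ_j$ is a multiple of $M_j^\top$. Since $AQ_j$ is symmetric, this is equivalent to $AQ_j=\zeta_jQ_j$ for a scalar $\zeta_j$.

A circuit has a unique linear relation up to scale, and all its coefficients are nonzero. Applying $A$ to the relation shows that $\zeta_j$ is constant on the circuit, and hence on components. Conversely, each $J_F$ has every $Q_j$ as an eigenvector. So $\ker\mathcal L=\mathrm{span}\{J_F\}$, and almost every element has distinct nonzero coefficients.

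No two $Q_j$ are parallel, so $\dim\mathcal S_F=1$ exactly when $F$ is a singleton. □

## B PROOFS FOR THE SATURATED PART

*Proof of Theorem 4.2.* The map $Q\mapsto B^{-1}QB^{-\top}$ is a linear isomorphism, so we may take $B=I$. Then $Q_j=a_ja_j^\top\in\mathbb S(\mathcal P_j)$. For a set $F$ of sources, write $\mathcal P(F)=\bigcup_{j\in F}\mathcal P_j$.

We claim that, generically, $\{Q_j:j\in F\}$ is independent if and only if $F$ can be matched. Independence gives $|F'|\le|\mathcal P(F')|$ for every $F'\subseteq F$, so Hall's theorem gives a matching.

Conversely, suppose each $j\in F$ is matched to a pair $u_jv_j\in\mathcal P_j$. The determinant $\det\big((Q_j)_{u_lv_l}\big)_{j,l\in F}$ is multilinear in the matrices $Q_j$. It is not identically zero on $\prod_j\mathbb S(\mathcal P_j)$, as one sees by taking each $Q_j$ supported on its matched pair. The matrices $aa^\top$ with $a\in\mathbb R^{\mathrm{Ch}_j}$ span $\mathbb S(\mathcal P_j)$. By multilinearity, the determinant is nonzero at some choice of such squares. The singleton sources only contribute scale factors, so it is a nonzero polynomial in $\Gamma$. Excluding the zeros of these finitely many polynomials proves the claim.

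Now let $F$ be a circuit. It cannot be matched, but all its proper subsets can. Hall's theorem gives $|\mathcal P(F)|\le|F|-1$. On the other hand, the span of $F$ has dimension $|F|-1$ and lies in $\mathbb S(\mathcal P(F))$. The span therefore equals $\mathbb S(\mathcal P(F))$.

A component with at least two sources is a union of circuits, so its span is also $\mathbb S(\mathcal P(F))$. This proves regularity and the formula for $H$. A source is resolved exactly when it belongs to every basis of the family, that is, when every maximum matching covers it. □

*Proof of Theorem 4.4.* Again take $B=I$. Suppose $uw\in H$, $v\in D(u)$ and $v'\in D(w)$. Then $w\in N[v]$, so $v\in N[w]\subseteq N[v']$ and $vv'\in H$. Consequently,
$$AQ+QA^\top\in\mathbb S(H)\quad\text{and}\quad AQA^\top\in\mathbb S(H)\qquad(A\in\mathfrak g_H,\ Q\in\mathbb S(H)).\tag{3}$$
So $\mathfrak g_H\subseteq\mathfrak g$.

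If $v\notin D(u)$, choose $w\in N[u]\setminus N[v]$. Then $v\notin\{u,w\}$. For $Q=e_ue_w^\top+e_we_u^\top\in\mathbb S(H)$,
$$(AQ+QA^\top)_{vw}=(1+\mathbf 1\{u=w\})A_{vu}.\tag{4}$$
Since $vw\notin H$, every $A\in\mathfrak g$ has $A_{vu}=0$. Thus $\mathfrak g=\mathfrak g_H$. By transitivity of inclusion, this space is an algebra containing the identity.

The algebra contains all diagonal matrices. The discriminant of the characteristic polynomial is therefore a nonzero polynomial on it, and almost every $A$ has simple spectrum.

Such an $A$ is block triangular, with one diagonal block per twin class. It preserves $V_u$ and $V_u^-$, and acts on $V_u/V_u^-$ by the block of $u$. An eigenvector $x$ for an eigenvalue of that block lies in the complexification of $V_u$. By simplicity, it is not in that of $V_u^-$. So $x_{u'}\ne0$ for some twin $u'$ of $u$.

Applying $e_ve_{u'}^\top$ for $v\in D(u)$ shows that (1) equals $V_u$. Each twin class contributes as many eigenvectors as it has members. □

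## C THE STABLE ALGORITHM

This section proves Theorem 5.1. Here $C$ denotes a fixed power of $pK\kappa\mu/(\gamma\delta)$. Its exponent is increased only a bounded number of times. We call an estimate *accurate* if its error is at most $C/\sqrt n$. Put $\tau=n^{-1/4}$. For $n\ge C_0$, every accurate error is much smaller than $\tau$, and $\tau$ is much smaller than $1/C$.

### C.1 Three tools

**Thresholding.** Suppose the nonzero singular values of a matrix are at least $1/C$. Thresholding an accurate estimate at $\tau$ gives the correct rank, and an accurate range and kernel (Wedin, 1972). This applies to idempotents, whose nonzero singular values are at least one.

**Spectral projectors.** Suppose $A=\sum_i\zeta_iP_i$, where the $P_i$ are mutually annihilating idempotents that sum to $I$. Suppose $\|P_i\|\le C$ and the $\zeta_i$ are $1/C$-separated. Then
$$\|(z-A)^{-1}\|\le C/\min_i|z-\zeta_i| .$$
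The eigenvalues of an accurate estimate of $A$ thus lie within $C/\sqrt n$ of the $\zeta_i$, and can be grouped at resolution $\tau$. The resolvent identity, integrated around each group, shows that the spectral projectors are accurate.

**Random elements.** Project a standard Gaussian array $G$ onto an accurately estimated subspace $\mathcal A$. On the event $\|G\|\le C$, the result is accurate for $\Pi_{\mathcal A}G$. Suppose a linear functional takes the value one at an element of $\mathcal A$ of norm at most $C$. Its value at $\Pi_{\mathcal A}G$ is then Gaussian with standard deviation at least $1/C$. After enlarging $C$, polynomially many such values exceed $1/C$ in modulus, and $\|G\|\le C$, except with probability $\delta/3$. We use this tool twice.

### C.2 The summary

Estimate the responses by averaging over disjoint pairs and triples of observations. Each mean squared error is $O(\mu/n)$. By Markov's inequality, all responses are accurate except with probability $\delta/3$. Thresholding then gives $\Pi$ accurately, hence $\mathcal L$, and then $\ker\mathcal L$.

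For $d=2$, (2) gives $|c_j(h_k)|\le\mathrm{Var}(E_j)$. Therefore
$$\|J_FR_k^{(2)}\|_{\mathrm F}\le\sum_j\mathrm{Var}(E_j)\|M_j\|^2=\mathbb E\|X\|^2\le\mu .$$
Since $J_F=J_F\mathbf R\mathbf R^+$, we get $\|J_F\|\le\sqrt K\mu/\gamma$. This bound does not involve $m$.

A random element of $\ker\mathcal L$ thus has coefficients separated from each other and from zero. Its spectral projectors give the $J_F$ accurately. The rank-one $J_F$ give the resolved lines. The sum of the others has range $\mathcal S^*$.

### C.3 Linear systems

We next solve systems of the form $\{x:\beta(x,y)\in\mathcal Z\text{ for all }y\in\mathcal Y\}$, where $\beta$ is bilinear with norm at most $C$. The solution space is the kernel of
$$x\mapsto(I-\Pi_{\mathcal Z})\beta(x,\Pi_{\mathcal Y}\,\cdot).$$
For a side condition $x\in\mathfrak g$, we append $(I-\Pi_{\mathfrak g})x$. The map is accurate whenever its ingredients are, so only its singular gap needs checking.

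We check gaps in the basis $B$, using the dual basis for linear functionals. This changes norms by at most a fixed power of $\kappa$, after rescaling $B$. Let $I_c$ be the coordinate projector of a twin class $c$.

1. The space $\mathfrak g$. Equation (4) exhibits each entry that must vanish.
2. The space $\mathcal V^\perp=\{y:Qy=0\ \forall Q\in\mathcal S^*\}$. Taking $Q=e_ue_u^\top$ exhibits $y_u$ for saturated $u$.
3. The space $\mathfrak r=\{A\in\mathfrak g:\mathrm{tr}(AY)=0\ \forall Y\in\mathfrak g\}$. It is spanned by the $e_ve_u^\top$ with $N[u]\subsetneq N[v]$. For twins $u,v$, taking $Y=e_ue_v^\top$ exhibits $A_{vu}$.
4. The space $\mathfrak z=\{A\in\mathfrak g:AY-YA\in\mathfrak r\ \forall Y\in\mathfrak g\}$. It equals $\mathfrak r+\mathrm{span}\{I_c\}$. For distinct twins $u,v$, the $(v,u)$ entry of the commutator is $A_{vu}$ when $Y=e_ue_u^\top$. It is $A_{vv}-A_{uu}$ when $Y=e_ve_u^\top$.
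5. For $U=\mathbb R^S$, the space $U^+=\{x:Yx\in U\ \forall Y\in\mathfrak r\}$. It is spanned by the $e_u$ such that $N[u]\subsetneq N[v]$ implies $v\in S$. For any other $u$, some $Y=e_ve_u^\top$ with $v\notin S$ exhibits $x_u$.

In each case, every equation defining the solution space appears as a coordinate of the residual, up to a factor of two. The distance to the solution space is thus at most $C$ times the residual, and the gap is at least $1/C$. So $\mathfrak g$, $\mathcal V$, $\mathfrak r$ and $\mathfrak z$ are estimated accurately.

### C.4 Levels without accumulation of error

Put $U_0=0$ and $U_i=U_{i-1}^+$. These are increasing $\mathfrak g$-invariant subspaces, each spanned by columns of $B$. They reach $\mathbb R^p$ within $p$ steps. A twin class has *level* $i$ if its columns first appear in $U_i$.

Iterating system 5 directly could multiply the error by $C$ at every level. We insert the following reset. Suppose an orthogonal projector $\tilde\Pi$ is within $\tau$ of $\Pi_{U_i}$. Let $\hat A$ minimize, over the estimate of $\mathfrak g$,
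$$\|A\tilde\Pi-\tilde\Pi\|_{\mathrm F}^2+\|(I-\tilde\Pi)A\|_{\mathrm F}^2+\tau^2\|A\|_{\mathrm F}^2 .$$
The projector onto $U_i$ along the remaining columns of $B$ belongs to $\mathfrak g$ and has norm at most $\kappa$. Its projection onto the estimate of $\mathfrak g$ has objective at most $C\tau^2$. Hence $\|\hat A\|\le C$, and both residuals of $\hat A$ are at most $C\tau$.

Let $A_0=\Pi_{\mathfrak g}\hat A$. Then $\hat A$ is accurate for $A_0$, and $A_0$ preserves $U_i$ exactly. With respect to $U_i\oplus U_i^\perp$,
$$A_0=\begin{pmatrix}I+\Delta_1&Y\\0&\Delta_2\end{pmatrix},\qquad\|\Delta_1\|,\|\Delta_2\|\le C\tau\le\tfrac14,\quad\|Y\|\le C .$$
Its resolvent on the circle $|z-1|=1/2$ has norm at most $8+16\|Y\|$. Let $P_i$ be the spectral projector of $A_0$ for the enclosed eigenvalues. It has range exactly $U_i$ and norm at most $C$. It is a polynomial in $A_0$, so it lies in $\mathfrak g$.

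The corresponding projector of $\hat A$ is accurate for $P_i$, with a constant independent of $i$. Its range is accurate for $U_i$. System 5 then estimates $U_{i+1}$ to within $\tau$, and we reset again. By induction, all $P_i$ are estimated with one common constant.

### C.5 The effect spaces

Put $P_0=0$ and $\pi_i=(I-P_{i-1})P_i\in\mathfrak g$. Since $P_iP_{i-1}=P_{i-1}$, this is an idempotent. It has range in $U_i$, annihilates $U_{i-1}$, and induces the identity on $U_i/U_{i-1}$.

Both subspaces are $\mathfrak g$-invariant. The map $A\mapsto\pi_iA\pi_i$ is therefore multiplicative on $\mathfrak g$, and depends only on the action of $A$ on $U_i/U_{i-1}$. It annihilates $\mathfrak r$ and every $I_c$ whose level is not $i$.

Take a random element $Z$ of $\mathfrak z$, equal to $\sum_c\zeta_cI_c$ modulo $\mathfrak r$. Then
$$\pi_iZ\pi_i=\sum_{c\text{ of level }i}\zeta_cf_c,\qquad f_c=\pi_iI_c\pi_i .$$
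The $f_c$ are mutually annihilating idempotents of norm at most $C$. The $\zeta_c$ are separated from each other and from zero. So the spectral projectors give each $f_c$ accurately.

Let $u\in c$. The range of $f_c$ lies in the invariant subspace $V_u$. Also $(f_c)_{uu}=1$ in the basis $B$, since $f_c$ acts as $I_c$ on $U_i/U_{i-1}$. For $v\in D(u)$ we thus have $y^\top(e_ve_u^\top)f_ce_u=y_v$. It follows that
$$V_u^\perp=\{y:\ y^\top Yf_c=0\text{ for all }Y\in\mathfrak g\},$$
and that this system has gap at least $1/C$. Thresholding gives $V_u$ accurately.

The three exceptional events have total probability at most $\delta$. All matrices have size polynomial in $p$ and $K$. □

## D PROOFS OF THE CAUSAL RESULTS

By the definition of effect spaces, (A1) holds exactly when $B'=BA$ up to column order, for an invertible $A\in\mathfrak g_H$.

*Proof of Theorem 6.2.* (i) Consider a regular model with the same summary and effect matrix $B'$. By Theorem 4.4 it has the same effect spaces, which gives (A1). The columns of its unsaturated variables are resolved, which gives (A2).

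Conversely, let $B'$ be admissible. For $u$ a vertex of $H_F$, the set $D(u)$ lies in that same graph. So (3) applies to each $H_F$, and by dimension $A\,\mathbb S(H_F)A^\top=\mathbb S(H_F)$. Thus each non-singleton component has the form required by Assumption 4.1 in the basis $B'$ as well. Each column of $B'$ either lies on a resolved line or has its square in one such component.

Let $\omega_1,\dots,\omega_p$ be new independent centered uniform variables, and put
$$X_\eta=X+\eta\sum_uB'_u\omega_u,\qquad\eta>0 .$$
Merge sources with parallel columns. They remain non-Gaussian by Cramér's theorem. The spans of the components are unchanged, and so is the summary.

Declare the sources along the columns of $B'$ to be the individual noises, and all others to be confounders. This represents $X_\eta$ by a regular model with $\Lambda'=I-B'^{-1}$.

(ii) Since $X$ has a density, $X_\eta\to X$ in total variation as $\eta\to0$. Convergence also holds in $L^6$.

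The individual noises in the new representation have densities. A small perturbation of its confounder coefficients, within their supports, therefore changes the law arbitrarily little in both senses. Choose the perturbed coefficients to be generic.

The perturbation preserves the components and their dimensions. Indeed, the child set of a saturated source is a clique of its component's graph, so its perturbed square stays in the same $\mathcal S_F$. The rank of each component cannot increase, and no subfamily's rank can decrease under a small perturbation. So the components still form a direct sum, and none of them splits.

We obtain a sequence converging to $X$ in total variation and in $L^6$. Along it, $\dim\mathcal S_2$ and the number of components are constant. Almost surely, Theorem 3.2 holds for all members of the sequence. The responses converge, and the ranks of $\mathbf R$ and $\mathcal L$ are constant by Theorem 3.4. Hence $\gamma$ converges, as does $\mu$. □

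The last paragraph also applies when confounders supported on cliques of $H$ are added with total $L^6$ norm tending to zero. This proves the remark after Theorem 5.1.

*Proof of Theorem 6.3.* For closed $S$ we have $B\mathbb R^S=\mathbb R^S$. Outside $S$, the vector $B^{-1}e_v=(I-\Lambda)e_v$ has support
$$F_v=(\{v\}\cup\mathrm{children}(v))\setminus S .$$
Therefore
$$e_v\in(V_u+\mathbb R^S)\setminus(V_u^-+\mathbb R^S)\iff F_v\subseteq D(u)\text{ and }F_v\text{ contains a twin of }u,\tag{5}$$
where $u$ counts as its own twin.

(i) Suppose $F_v=\{v\}$. If $v$ is saturated, (T2) holds with $V=V_v$. Otherwise $B_v$ is resolved and passes (T1).

Suppose instead that $F_v$ contains a child $w$ of $v$. If (T2) holds, then by (5) all members of $F_v$ are saturated. One of them has a neighborhood contained in those of all the others. Whether this member is $v$ or a child of $v$, we obtain a nested bow.

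If (T1) holds for $M_j$, then $a_j$ is a nonzero multiple of $(I-\Lambda)e_v$ outside $S$. So $v,w\in\mathrm{Ch}_j$ and $a_{wj}+\Lambda_{wv}a_{vj}=0$, contrary to assumption.

To find the ancestors of $u$, start from $S=\emptyset$ and keep adding passing variables other than $u$. The set $S$ stays closed. The process stops exactly when its complement consists of $u$ and its ancestors.

(ii) The set $S=S_u\setminus\{u\}$ is closed, and $F_u=\{u\}$. By (5), $V_u$ is the only effect space satisfying the membership condition of (T2). It lies in $\mathcal V$ exactly when $u$ is saturated. This proves the last statement.

Let $B'$ be as in the theorem. It is unit triangular in a suitable order, its columns indexed by $S$ span $\mathbb R^S$, and $B'_u\in e_u+\mathbb R^S$. Let $V$ be the effect space whose group contains $B'_u$. Both $V^-$ and $\mathbb R^S$ are spanned by other columns of $B'$. Hence
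$$e_u\in(V+\mathbb R^S)\setminus(V^-+\mathbb R^S),$$
so $V=V_u$. If $u$ is unsaturated, then $B'_u\notin V_u^-=\mathcal V$, and (A2) puts it on a resolved line.

Conversely, any listed $x$ has the form $B_u+\sum_{v\in S\cap D(u)}\alpha_vB_v$. Replacing $B_u$ by $x$ multiplies $B$ by an invertible element of $\mathfrak g_H$. It also preserves unit triangularity and (A2). □

*Proof of Theorem 6.4.* Given distinct integers $t_1,\dots,t_r$ and $1\le k\le r-2$, it is NP-hard to decide whether some $k+1$ of them sum to zero. Indeed, for subset sum with distinct integers and target $s$, one can try each cardinality $k+1$ and replace $t_i$ by $(k+1)t_i-s$.

Let $p=r+2$. Define an invertible matrix $W$ with rows labelled $0,\dots,r-1,y,y'$. Row $i$ is $(t_1^i,\dots,t_r^i,0,0)$. Rows $y$ and $y'$ are $e_{r+1}^\top$ and $e_{r+2}^\top$.

Define a looped graph $H$ on the labels. The numerical labels form a clique. Join $y$ to $k$, join $y'$ to $k+1$, and join both to every $i\ge k+2$. Put $\mathcal S^*=W^{-1}\mathbb S(H)W^{-\top}$.

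This is the saturated space of a regular, possibly cyclic, model without resolved sources. To obtain one, permute and scale the rows of $W$ to get a unit diagonal, and place two non-parallel confounders on each edge of $H$. The same construction works with any admissible matrix in place of $W^{-1}$.

Up to row order and scale, the inverses of admissible matrices are the $AW$ with $A\in\mathfrak g_H$ invertible. View their first $r$ columns as values of polynomials at the $t_i$. The neighborhoods of $H$ impose the following:

- Rows $0,\dots,k-1$ form a basis of the polynomials of degree below $k$.
- Row $k$ has degree exactly $k$.
- Row $k+1$ has degree exactly $k+1$ and no $t^k$ term.
- Rows $y$ and $y'$ are only rescaled, and the remaining rows are unrestricted.

Suppose such a matrix is triangular in some ordering, so that each row vanishes at all variables after its pivot. Rows $y,y'$ have pivots $r+1,r+2$. Number the other variables from last to first. A row with pivot number $j$ has at least $j-1$ roots.

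Rows $0,\dots,k-1$ must therefore take pivots $1,\dots,k$, and row $k$ must take pivot $k+1$. Row $k+1$ then vanishes at the last $k+1$ of the $t_i$. It has no $t^k$ term, so these sum to zero.

Conversely, suppose $t_1+\dots+t_{k+1}=0$ after relabelling. The polynomials $\prod_{j\le i}(t-t_j)$, for $0\le i<r$, satisfy all the constraints and give a triangular matrix. So $\mathcal S^*$ then comes from an acyclic regular model.

An algorithm for the stated problem thus returns a zero-sum subset whenever one exists. Running it under its time bound and checking the output decides the instance. □

## E RELATED WORK

**Discovery with latent confounders.** OICA-based methods identify the full mixing matrix (Hoyer et al., 2008; Salehkaleybar et al., 2020). Dai et al. (2026) use it to learn equivalence classes with arbitrary latent structure. Schkoda et al. (2024) replace OICA by a cumulant recursion, and Cai & Hara (2026) remove a local restriction from that method. These approaches target individual confounders and can identify more than our summary at a fixed law. Wang & Drton (2023) allow nonlinear confounding but exclude bows. For a known mixed graph, Tramontano et al. (2024) characterize the identifiable coefficients under general confounding. Containment of neighborhoods already appears in their criterion. Here the graph is unknown, and the confounding is linear.

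**Responses and tensor decomposition.** The fixed-operator viewpoint comes from Anonymous (2026), as does the use of random locations to preserve a span, which builds on Chwialkowski et al. (2015). Derivatives of the log characteristic function were used by Yeredor (2000) and Goyal et al. (2014). The latter recover the columns when suitable tensor powers are independent, so we claim no novelty for recovery when every source is resolved. Splitting a space through an associated algebra follows the approach of Garg et al. (2020).

**Algebraic and combinatorial ingredients.** The matching argument is an instance of the generic-point method of Lovász (1977), combined with the decomposition of Dulmage & Mendelsohn (1958). Draisma et al. (2013) determined the stabilizer of a graphical matrix space in known coordinates. Recovering hidden coordinates from a Lie algebra is an idea of Kayal (2012). Computing a radical by the trace form is classical (Friedl & Rónyai, 1985). The polynomial encoding of subset sum is in the spirit of Khachiyan (1995). Our contribution is the dichotomy that makes these tools apply to every generically confounded graph, together with the stable recovery and the causal conclusions drawn from it.
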